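# On the unitary spherical integral at finite $N$ and its large $N$ limit: optimal bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral $I=\int DU\,\exp\frac Ns{\rm Tr}\,AUBU^\dagger$ over $U(N)$ is compared with its large $N$ free energy $F$, evaluated on the spectral distributions of $A$ and $B$. For Hermitian $A,B$, real $s\ne0$ and every $N$, we prove that $\log I\ge N^2F$, with equality only if $A$ or $B$ is scalar. We also compute the supremum of $\log I-N^2F$ over $A$, which depends only on the multiplicities of the eigenvalues of $B$. The lower bound comes from the real geometry of a spectral curve at finite $N$, and the upper bound from the heat equation.

## 1. Introduction and notations

### 1.1. Aim and plan of the paper

In matrix models, large deviation theory and high-dimensional statistics, the integration over eigenvectors produces the Harish-Chandra–Itzykson–Zuber integral [1,2]
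$$I(A,B;s)=\int_{U(N)}DU\,\exp\frac Ns{\rm Tr}\,AUBU^\dagger ,$$
where $DU$ is the normalised Haar measure. One usually replaces $\log I$ by $N^2F$, where $F$ is the large $N$ free energy.

Two descriptions of $F$ are available. The first is an expansion in $1/s$. Zinn-Justin and Zuber [3] obtained it from the dispersionless Toda hierarchy and from planar diagrams, and Collins [4] from the symmetric group. Its convergence to the true limit for small real $1/s$ was proved in [5]. Still for small $1/s$, the corrections in $1/N^2$ were studied in [6,7], and for complex parameters in [8].

The second description, valid at all real couplings, is the hydrodynamical formula of Matytsin [9], proved by Guionnet and Zeitouni [10]. See [11] for extensions and [12] for a recent numerical treatment. It gives $\log I=N^2F+o(N^2)$.

These results are asymptotic. Here we determine the sign of the correction and its largest possible size, for every $N$, all real spectra and all real couplings. To our knowledge the sign was not known. The closest analogue we know of is the fact that the permanent of a nonnegative matrix dominates its Bethe approximation, which is also a limit over replicated systems [13].

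The results are stated in sec. 2. In sec. 3 we attach a Lax system to $I$ and find a monotone quantity. Sec. 4 proves an inequality for the determinant $\det(e^{a_ib_j})$ by comparing two algebraic curves. The large $N$ limit is taken in sec. 5, and sec. 6 contains a summary and a table.

### 1.2. Notations

Throughout, $A$ and $B$ are Hermitian and $s$ is real and nonzero. We use the following part of the theorem of [10], also recalled in [12, Theorem 1.1]. If two sequences of Hermitian matrices have bounded norms and weakly convergent spectral distributions, then $N^{-2}\log I$ has a limit, which depends only on $s$ and on the two limiting distributions.

The value of this limit on the spectral distributions of two given $N\times N$ matrices is therefore
$$F(A,B;s)=\lim_{\kappa\to\infty}\frac1{(\kappa N)^2}\log I(A\otimes 1_\kappa,B\otimes1_\kappa;s).$$
The object of study is
$$D=\log I(A,B;s)-N^2F(A,B;s).$$

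In the proofs we rescale $B$ so that $s=N$, and take $A={\rm diag}(a_i)$, $B={\rm diag}(b_j)$. The integral then equals [1,2]
$$J(a,b)=G_N\frac{\det M}{\Delta(a)\Delta(b)},\qquad M_{ij}=e^{a_ib_j},\qquad G_N=\prod_{p=1}^{N-1}p!\,,\tag{1.1}$$
with $\Delta(a)=\prod_{i<k}(a_k-a_i)$. Put $u=\log J$. This function is analytic for all real $a,b$. It is symmetric in the $a$'s and in the $b$'s, and invariant under $a\leftrightarrow b$ and $(a,b)\to(-a,-b)$. If $a^{[\kappa]}$ is the vector $a$ with each entry repeated $\kappa$ times, then
$$D=u-\lim_{\kappa\to\infty}w_\kappa,\qquad w_\kappa(a,b)=\kappa^{-2}\,u(a^{[\kappa]},\kappa b^{[\kappa]}).\tag{1.2}$$

We define $\gamma(n)$ by
$$\log G_n=\frac{n^2}2\log n-\frac34n^2+\frac n2\log2\pi-\gamma(n).\tag{1.3}$$
Barnes' asymptotic formula gives $\gamma(n)=\frac1{12}\log n+O(1)$.

Two classical facts will be needed [14]. A nonzero real combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity. For strictly increasing $a$ and $b$, the matrix $M$ is totally positive, so that $\det M$ is at most the product of the determinants of its diagonal blocks, for any division into consecutive blocks (Fischer's inequality).

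## 2. The bounds on $\log I$

For a partition $\mathbf n=(n_1,\dots,n_d)$ of $N$, put
$$\Lambda(\mathbf n)=\gamma(n_1)+\dots+\gamma(n_d)-\gamma(N).$$

**Theorem.** *Let $A,B$ be Hermitian $N\times N$ matrices and $s\neq0$ a real number. Let $\mathbf n$ list the multiplicities of the distinct eigenvalues of $B$. Then*
$$\boxed{\,N^2F(A,B;s)\ \le\ \log I(A,B;s)\ \le\ N^2F(A,B;s)+\Lambda(\mathbf n).\,}\tag{2.1}$$
*Moreover:*

*(a) the first inequality is an equality if and only if $A$ or $B$ is scalar;*

*(b) for fixed $B$ and $s$, the supremum of $D$ over Hermitian $A$ is $\Lambda(\mathbf n)$;*

*(c) $D$ does not increase when each eigenvalue of $A$ is moved to the nearest point of a given closed interval.*

The roles of $A$ and $B$ may be exchanged. The lower bound is the case of (c) in which the interval is a point, since $D=0$ for scalar $A$. The case $N=1$ is trivial, and we assume $N\ge2$.

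The main step is the following statement, in which no limit appears.

**Proposition.** *Let $a_1<\dots<a_N$ and $b_1<\dots<b_N$. For every doubly stochastic matrix $W$,*
$$\frac{\partial}{\partial a_N}\log\det M\ \ge\ \sum_jW_{Nj}b_j+\sum_{i<N}\frac{\big(\sum_j\sqrt{W_{ij}W_{Nj}}\big)^2}{a_N-a_i}.\tag{2.2}$$

*Example:* For $N=2$, put $x=(a_2-a_1)(b_2-b_1)$. After optimising over $W$, (2.2) reads $x/(e^x-1)\ge(1-x/4)_+^2$. For $x<4$ this is the inequality $e^{x/2}\le(4+x)/(4-x)$.

## 3. Connection with a Lax system

In the computations of this section, $a$ and $b$ are strictly increasing. The equations below are of the isomonodromic type of [15], and sum rules like those of Lemma 1 appear in [16]. The idea behind Lemma 2, that the logarithm of a tau function is a classical action up to boundary terms, is due to Its and Prokhorov [17]. We derive all that we need directly.

### 3.1. A doubly stochastic matrix

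Let $J^+_{ij}$ be the integral of size $N+1$ in which $a_i$ and $b_j$ are repeated, and $J^-_{ij}$ the integral of size $N-1$ in which they are deleted. Put
$$W_{ij}=\frac{J^+_{ij}J^-_{ij}}{NJ^2}>0,\qquad p_{ij}=\frac12\log\frac{J^+_{ij}}{J^-_{ij}}.$$
These are analytic for all real $a,b$.

**Lemma 1.** *The matrix $W$ is doubly stochastic, and*
$$\partial_{a_i}\partial_{b_j}u=W_{ij},\qquad \partial_{a_i}\partial_{a_k}u\le0\quad(i\ne k).$$

*Proof.* Define
$$Y=MBM^{-1},\qquad S=1+[A,Y],\qquad P=SM,\qquad Q=M^{-1},$$
and $\mathcal A(x)=\prod_i(x-a_i)$, $\mathcal B(y)=\prod_j(y-b_j)$. Formula (1.1) in size $N+1$ gives
$$e^{xy}-\sum_{k,l}e^{xb_l}Q_{lk}e^{a_ky}=\frac{\mathcal A(x)\mathcal B(y)}{N!}\,\frac{J(a\cup x,b\cup y)}{J(a,b)}.$$
Apply $\partial_x\partial_y$ at $(a_i,b_j)$. The left side becomes $(M+AMB-YAM)_{ij}=P_{ij}$. Together with Cramer's rule for $Q$, this yields
$$P_{ij}=\frac{\mathcal A'(a_i)\mathcal B'(b_j)}{N!}\frac{J^+_{ij}}J,\qquad Q_{ji}=\frac{(N-1)!}{\mathcal A'(a_i)\mathcal B'(b_j)}\frac{J^-_{ij}}J.\tag{3.1}$$
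Hence $W_{ij}=P_{ij}Q_{ji}$. Both $PQ=S$ and $QP=1+[M^{-1}AM,B]$ have unit diagonal, so $W$ is doubly stochastic.

Direct differentiation gives $\partial_{a_i}\partial_{b_j}\log\det M=P_{ij}Q_{ji}$ and $\partial_{a_i}\partial_{a_k}\log\det M=-Y_{ik}Y_{ki}$. The first identity says that $\partial_{a_i}\partial_{b_j}u=W_{ij}$. The second gives
$$\partial_{a_i}\partial_{a_k}u=-\frac{1-S_{ik}S_{ki}}{(a_i-a_k)^2}.$$
For $i<k$, the Binet–Cauchy formula and (3.1) show that
$$1-S_{ik}S_{ki}=\frac1{N^2J^4}\sum_{j<l}\big(J^+_{ij}J^+_{kl}-J^+_{il}J^+_{kj}\big)\big(J^-_{ij}J^-_{kl}-J^-_{il}J^-_{kj}\big).$$
Both brackets are positive. To see this, integrate the inequality $\partial_x\partial_y\log J>0$, in sizes $N\pm1$, over $[a_i,a_k]\times[b_j,b_l]$, where $x$ and $y$ are one entry of each vector. The statements extend to all real $a,b$ by continuity. ∎

### 3.2. A monotone quantity

Put
$$h=\sum_ia_i\partial_{a_i}u,\qquad \Xi=u-\frac h2-\frac12\sum_{i,j}W_{ij}p_{ij}.$$
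The function $\Xi$ is analytic for real $a,b$, and symmetric in the $a$'s and in the $b$'s. For a vector $v$, let a dot denote $\sum_iv_i\partial_{a_i}$, and let $c_{ik}=(v_i-v_k)/(a_i-a_k)$.

**Lemma 2.** *There is an absolute constant $C_0$ such that $0\le\Xi\le C_0N$ for all real $a,b$. If $a,b$ are strictly increasing and $v_1\le\dots\le v_N$, then*
$$\dot u-\dot\Xi\ \le\ \sum_{i,j}v_iW_{ij}b_j+\sum_{i<k}c_{ik}\Big[\Big(\sum_j\sqrt{W_{ij}W_{kj}}\Big)^2-1\Big].\tag{3.2}$$

*Proof.* Let $V={\rm diag}(v_i)$ and $C=[V,Y]$, so that $C_{ii}=0$ and $C_{ik}=c_{ik}S_{ik}$. From $\dot M=VYM$ we get $\dot Y=CY$ and $\dot S=CS+[V,S]Y$. Hence
$$\dot P=CP+VPB,\qquad \dot Q=-QC-BQV.\tag{3.3}$$
Write
$$\ell=\sum_{i,j}v_iW_{ij}b_j={\rm Tr}\,VSY,\qquad T=\sum_{i<k}c_{ik}S_{ik}S_{ki}=\tfrac12{\rm Tr}\,CS.$$
Since $Y_{ki}=S_{ki}/(a_k-a_i)$ for $k\neq i$, we have $\ell={\rm Tr}\,VY-T$ and ${\rm Tr}\,ACY=-T$. Also $h={\rm Tr}\,AY-\binom N2$. Therefore
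$$\dot u=\ell+T-\sum_{i<k}c_{ik},\qquad \dot h=\ell.\tag{3.4}$$
By (3.1) and (3.3),
$$\sum_{i,j}W_{ij}\dot p_{ij}=\tfrac12{\rm Tr}(\dot PQ-P\dot Q)-2\sum_{i<k}c_{ik}=2\dot u-\ell .$$
It follows that $\dot\Xi=-\frac12\sum\dot W_{ij}p_{ij}$.

For indices $i,k,j,l$, put
$$\omega=\sqrt{W_{ij}W_{kj}W_{kl}W_{il}},\qquad\delta=p_{ij}+p_{kl}-p_{il}-p_{kj}.$$
Then $P_{ij}Q_{jk}P_{kl}Q_{li}=\omega e^\delta$, and (3.3) gives $\dot W_{ij}=-2\sum_{k\ne i}\sum_lc_{ik}\,\omega\sinh\delta$. Since $\delta$ is odd under $i\leftrightarrow k$ and under $j\leftrightarrow l$,
$$T=\sum_{i<k}\sum_{j,l}c_{ik}\,\omega\cosh\delta,\qquad \dot\Xi=\frac12\sum_{i<k}\sum_{j,l}c_{ik}\,\omega\,\delta\sinh\delta\ \ge0 .$$
Now (3.2) follows from (3.4) and $\cosh\delta-\frac12\delta\sinh\delta\le1$.

With $v=a$, we see that $\Xi(ta,b)$ is nondecreasing for $t\ge0$. It vanishes at $t=0$. As $t\to\infty$, the identity permutation dominates $\det M$ and its derivatives exponentially. Thus $W$ tends to the identity exponentially fast, $p_{ij}=O(t)$, and $h=t\sum a_ib_i-\binom N2+o(1)$. From $p_{ii}=\frac12\log(NW_{ii})+\log(J/J^-_{ii})$ we get
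$$p_{ii}=ta_ib_i-\sum_{k\ne i}\log\big(t(a_k-a_i)(b_k-b_i)\big)+\tfrac12\log\big(N!\,(N-1)!\big)+o(1).$$
Consequently
$$\lim_{t\to\infty}\Xi(ta,b)=\log G_N+\frac{N(N-1)}4-\frac N4\log\big(N!\,(N-1)!\big).$$
This is $O(N)$ by (1.3) and Stirling's formula. The bounds on $\Xi$ extend to coinciding entries by continuity. ∎

## 4. The spectral curve

We now prove the Proposition. Here $W$ is any doubly stochastic matrix, and $R_{ij}=\sqrt{W_{ij}}$. We compare the two polynomials
$$\mathcal E_0=\det\begin{pmatrix}x-A&M\\M^{-1}&y-B\end{pmatrix},\qquad \mathcal E_1=\det\begin{pmatrix}x-A&R\\R^T&y-B\end{pmatrix}.$$
The first one can be written
$$\mathcal E_0=\frac{\det\big[\big((x-a_i)(y-b_j)-1\big)e^{a_ib_j}\big]}{\det M},\tag{4.1}$$
and occurs in Eynard's form of Morozov's formula [18].

Divided by $\mathcal A(x)$, the two polynomials are the characteristic polynomials in $y$ of $Y+(x-A)^{-1}$ and of $B+R^T(x-A)^{-1}R$. So both have the form
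$$\mathcal E=\mathcal A(x)\,y^N-\big(\mathcal A'(x)+\mathcal A(x){\rm Tr}B\big)y^{N-1}+\cdots,\tag{4.2}$$
and the same holds with $(a,x)$ and $(b,y)$ exchanged. As $x\to a_N$, all roots $y$ but one stay bounded. By first order perturbation theory the remaining root is
$$y=\frac1{x-a_N}+\eta+O(x-a_N).\tag{4.3}$$
The constant $\eta=\eta_0$ for $\mathcal E_0$ is the left side of (2.2), and the constant $\eta=\eta_1$ for $\mathcal E_1$ is the right side. We must show that $\eta_0\ge\eta_1$.

### 4.1. Real zeros on lines

**Lemma 3.** *On every real line of negative slope, at least $2N-2$ of the $2N$ zeros of $\mathcal E_0$ are real. All of them are real if the line contains a point with $x>a_N$, $y>b_N$ and $\mathcal E_0>0$.*

*Proof.* **A totally positive kernel.** Let $K(z)=\int_0^1re^{rz}dr$, so that $(z-1)e^z=z^2K(z)-1$. For $g(z)=\sum_{j\le k}c_jK(\beta_jz)$, with distinct real $\beta_j$, we have
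$$(z^2g)'=z\sum_{j\le k}c_je^{\beta_jz}.\tag{4.4}$$
If $g$ has $k$ real zeros, Rolle's theorem gives $k$ zeros of the exponential sum, so all $c_j$ vanish. Hence $\det[K(\alpha_i\beta_j)]\ne0$ for strictly increasing real $\alpha$ and $\beta$. This determinant is positive near the origin, because the Taylor coefficients of $K$ are positive. It is therefore always positive.

**Signs in a cell.** The lines $x=a_i$ and $y=b_j$ cut the plane into open cells. In a cell, put $\alpha_i=a_i-x$ and $\beta_j=b_j-y$. Let $m$ be the number of negative $\alpha_i$, and $n$ the number of negative $\beta_j$. Let $K_k=[K(\alpha_i\beta_j)]_{i,j\le k}$, $\tau_k=\det K_k>0$, $\tau_0=1$, and
$$\sigma_k=(-1)^{m+n}\Big(\sum_{i,j\le k}\beta_j^{-2}(K_k^{-1})_{ji}\,\alpha_i^{-2}-1\Big).$$
In (4.1) we may replace $e^{a_ib_j}$ by $e^{\alpha_i\beta_j}$, at the cost of positive row and column factors. Thus
$$(-1)^{m+n+1}\mathcal E_0=e(x,y)\,\sigma_N\prod_i\alpha_i^2\beta_i^2,\tag{4.5}$$
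where $e$ is positive and continuous on the whole plane.

Let $(-1)^{k-1-m}\phi_k$ be the determinant of $K_k$ with its last column replaced by $(\alpha_i^{-2})$. Let $(-1)^{k-1-n}\psi_k$ be the determinant of $K_k$ with its last row replaced by $(\beta_j^{-2})$. Block inversion of $K_k$ gives
$$\sigma_k-\sigma_{k-1}=\frac{\phi_k\psi_k}{\tau_k\tau_{k-1}}.\tag{4.6}$$

Suppose $n\le m<N$. We claim that
$$\phi_{k+1}\le0\Rightarrow\phi_k<0,\qquad\psi_{k+1}\le0\Rightarrow\psi_k<0\qquad(m<k<N),\tag{4.7}$$
$$\psi_{m+1}\le0\Rightarrow\sigma_m>0.\tag{4.8}$$

Choose $f(z)=z^2\sum_{j\le k}c_jK(\beta_jz)-1$ vanishing at $\alpha_1,\dots,\alpha_k$. By Cramer's rule,
$$c_k=(-1)^{k-1-m}\frac{\phi_k}{\tau_k},\qquad f(\alpha_{k+1})=(-1)^{k-1-m}\alpha_{k+1}^2\frac{\phi_{k+1}}{\tau_k}.$$
Assume $\phi_{k+1}\le0$. As $f(0)=-1$, the function $f$ then has at least $k-m+1$ positive zeros, counted with multiplicity. It also has $m$ negative zeros. Rolle's theorem on the two half-lines gives at least $k-1$ zeros of $f'(z)/z$, which is the maximum allowed by (4.4).

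So $c_k\ne0$, the function $f$ has exactly $k-m+1$ positive zeros, and $(-1)^{k-m}f$ is positive and increasing after the last of them. By (4.4), $(-1)^{k-m}c_k>0$, that is, $\phi_k<0$. Exchanging $\alpha$ and $\beta$ proves the second half of (4.7).

For (4.8), use the exchanged argument with $k=m$. It shows that $(-1)^{m-n}f$ is eventually positive and increasing. All the exponents $\alpha_1,\dots,\alpha_m$ are now negative, and $z^2K(\alpha z)\to\alpha^{-2}$ as $z\to+\infty$ for $\alpha<0$. So the limit of $(-1)^{m-n}f$ is $\sigma_m$, and (4.8) follows. (For $m=0$ the hypothesis of (4.8) never holds.)

Consider now the following open subsets of the cell, where $k$ ranges over $m<k\le N$:
$$O_+=\{\psi_{m+1}>0\}\cup\{\phi_k<0<\psi_k\text{ for some }k\},\qquad O_-=\{\psi_k<0<\phi_k\text{ for some }k\}.$$
They are disjoint by (4.7). Outside them, all the increments (4.6) with $k>m$ are nonnegative, and $\sigma_m>0$ by (4.8). Hence
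$$\{\sigma_N\le0\}\subset O_+\sqcup O_- .\tag{4.9}$$

**Crossing a cell.** By continuity of the roots, it suffices to treat a line which avoids the points $(a_i,b_j)$ and meets the grid only where $\mathcal E_0\ne0$. Such lines are dense, because by (4.2) $\mathcal E_0$ does not vanish identically on a grid line. The grid cuts the line into two half-lines and $2N-1$ bounded segments. We show that each segment contains a point with $\sigma_N>0$.

By the symmetry $(a,x)\leftrightarrow(b,y)$ we may assume $m\ge n$. Run along the segment with $x$ increasing. At each end exactly one of the $\alpha_i^{-2},\beta_j^{-2}$ tends to infinity. All minors of the kernel are positive, so for $k>m$ we obtain these signs:

| end of the segment | side of the cell | sign near that end |
|---|---|---|
| entry | $\alpha_m=0$ | $\phi_k<0$ |
| entry | $\beta_{n+1}=0$ | $\psi_k>0$ |
| exit | $\beta_n=0$ | $\psi_k<0$ |
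| exit | $\alpha_{m+1}=0$ | $\phi_k>0$ |

First let $m<N$, and suppose that $\sigma_N\le0$ on the whole segment. Near the entry the segment is outside $O_-$, so by (4.9) it lies entirely in $O_+$. This rules out an exit through $\beta_n=0$.

Near an exit through $\alpha_{m+1}=0$, membership of $O_+$ forces $\psi_{m+1}>0$. Then all $\psi_k>0$, and $\sigma_N\ge\sigma_m$. Here $\sigma_m$ stays bounded. But $\mathcal E_0\ne0$ at the exit, so (4.5) gives $\sigma_N\to-\infty$, a contradiction.

If $m=N$, the exit is through $\beta_n=0$. Introduce an auxiliary $\beta_{N+1}>\max(0,\beta_N)$. Then $\psi_{N+1}$ is defined, since it does not involve $\alpha_{N+1}$, and it is negative near the exit. The proof of (4.8) applies and gives $\sigma_N>0$ there.

The parity of $m+n$ changes from one segment to the next. By (4.5), $\mathcal E_0$ takes alternating signs at $2N-1$ points of the line, which proves the first assertion.

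In the cell $m=n=N$, the last argument and its mirror image give $\mathcal E_0<0$ near both ends of the segment. A point of this segment with $\mathcal E_0>0$ therefore adds two sign changes. ∎

### 4.2. Burgers flows

Following Matytsin [9] and Kenyon and Okounkov [19], we use each curve to solve the complex Burgers equation. For $0<t<1$ and $q\in\mathbb R$, parametrise the line $(1-t)x+ty=q$ by
$$x=q-tv,\qquad y=q+(1-t)v .$$
On it, $\mathcal E$ is a polynomial of degree $2N$ in $v$. Summing over its roots in the upper half-plane, define the continuous functions
$$\rho_r(q,t)=\frac1{\pi r}\sum_{{\rm Im}\,v>0}{\rm Im}\,v^r,\qquad r=1,2,3.$$

They vanish for $|q|\ge L$, with $L$ independent of $t$. For $\mathcal E_0$ and large positive $q$, apply Lemma 3 at the point $(q,q)$. For large negative $q$, change the signs of $a,b,x,y$.

For $\mathcal E_1$, let $v$ be a non-real root and $(\chi_1,\chi_2)$ a null vector of the block matrix. The imaginary part of the associated sesquilinear form gives $t|\chi_1|^2=(1-t)|\chi_2|^2$. With $\epsilon=\sqrt{t/(1-t)}$, it follows that
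$$\min_i|x-a_i|\le\|R\|\,\epsilon,\qquad\min_j|y-b_j|\le\|R\|/\epsilon,\tag{4.10}$$
and this bounds $q$.

At fixed $v$, any polynomial in $x,y$ is annihilated by $\partial_t+v\partial_q$. Apply this to the square-free part of $\mathcal E$. Outside a real algebraic curve in the $(q,t)$ strip, the roots are then analytic and satisfy $\partial_tv+v\,\partial_qv=0$. So the continuous forms $\rho_r\,dq-\rho_{r+1}\,dt$, $r=1,2$, are closed outside that curve. Their integrals along the two sides of each arc of the curve cancel, so they are closed in the whole strip, in the sense of distributions.

Consequently
$$\Psi(q,t)=\int_q^\infty(q'-q)\,\rho_1(q',t)\,dq'$$
is of class $C^2$, with $\Psi_{qq}=\rho_1$, $\Psi_{qt}=-\rho_2$ and $\Psi_{tt}=\rho_3$. Writing $v=v'+iv''$, its Hessian is
$$\frac1\pi\sum_{v''>0}\Big[v''\,(dq-v'dt)^2-\frac{(v'')^3}{3}\,dt^2\Big].\tag{4.11}$$
Let $\Psi_0$ and $\Psi_1$ correspond to $\mathcal E_0$ and $\mathcal E_1$.

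We need their behaviour as $t\to0$. Put $q=a_i+\sqrt t\,\xi$ and $x=a_i+\sqrt t\,\zeta$, so that $v=(\xi-\zeta)/\sqrt t$. By (4.2), locally uniformly,
$$t^{(N-1)/2}\,\mathcal E\ \longrightarrow\ \mathcal A'(a_i)\,(\xi-\zeta)^{N-1}\big(\zeta(\xi-\zeta)-1\big).$$
By Hurwitz's theorem, the contribution to $\rho_1dq$ of the roots with bounded $\zeta$ tends to $\frac1{2\pi}\sqrt{(4-\xi^2)_+}\,d\xi$. This is a unit mass near each $a_i$.

For $\mathcal E_1$ there is no other contribution, because (4.10) forces $\xi$ and $\zeta$ to be bounded for some $i$. For $\mathcal E_0$ any other contribution is nonnegative. The same argument applies as $t\to1$, with $b$ in place of $a$. Hence
$$\limsup_{t\to0\text{ or }1}\ \sup_{|q|\le L}\,(\Psi_1-\Psi_0)\le0.\tag{4.12}$$

### 4.3. Comparison of the two curves

**Lemma 4.** *We have $\Psi_1\le\Psi_0$ for $|q|\le L$ and $0<t<1$.*

*Proof.* Both functions vanish on $q=L$. On $q=-L$ both are affine in $t$, so the inequality holds there by (4.12). If it fails somewhere, then for small $\theta>0$ the function $\Psi_1-\Psi_0-\theta t(1-t)$ has an interior maximum. At that point
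$${\rm Hess}\,\Psi_1+2\theta\,dt^2\le{\rm Hess}\,\Psi_0 .$$

By Lemma 3, $\mathcal E_0$ has at most one root $v_0'+iv_0''$ in the upper half-plane. Take $v_0'=v_0''=0$ if there is none. Let $v_k'+iv_k''$, $k\ge1$, be those of $\mathcal E_1$. Evaluating (4.11) on the vectors $(dq,dt)=(1,0)$ and $(v_0',1)$ gives
$$\sum_{k\ge1}v_k''\le v_0'',\qquad\sum_{k\ge1}(v_k'')^3\ge(v_0'')^3+6\pi\theta .$$
These two inequalities are incompatible. ∎

*Proof of the Proposition.* Suppose that $\eta_0<\eta_*<\eta_1$. Take $L>|a_N|$ and $t$ small, and put
$$q_*=(1-t)a_N+2t/\epsilon+t\eta_*,$$
where $\epsilon=\sqrt{t/(1-t)}$ as before.

For $q\ge q_*$, the line $(q,t)$ contains a point with $x=a_N+\epsilon$ and $y\ge1/\epsilon+\eta_*$. By (4.3), this $y$ exceeds all real roots of $\mathcal E_0(x,\cdot)$, so $\mathcal E_0>0$ there. By Lemma 3, $\mathcal E_0$ has only real zeros on all these lines. Thus $\Psi_0(q_*,t)=0$.

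Now intersect the line $(q_*,t)$ with the branch (4.3) of $\mathcal E_1$. With $x=a_N+\epsilon\zeta$, the equation is
$$\zeta+\frac1\zeta-2=-\epsilon\,\big(\eta_1-\eta_*+O(\epsilon)\big).$$
By Rouché's theorem it has two solutions near $\zeta=1$. They are not real, since the left side is nonnegative for $\zeta>0$. Hence $\rho_1(q_*,t)>0$ for $\mathcal E_1$, and $\Psi_1(q_*,t)>0$. This contradicts Lemma 4. ∎

## 5. The large $N$ limit

### 5.1. The lower bound

Let $a,b$ be strictly increasing. Apply (3.2) in size $\kappa N$, with $v$ equal to $1$ on the last $\kappa$ indices and $0$ elsewhere. As $c_{ik}=0$ whenever $v_i=v_k$, we may let the entries coalesce to $(a^{[\kappa]},\kappa b^{[\kappa]})$.

By symmetry, the matrix of Lemma 1 is then constant on $\kappa\times\kappa$ blocks. Its entries are $\bar W_{ij}/\kappa$, where $\bar W$ is an $N\times N$ doubly stochastic matrix. Put
$$\tilde w_\kappa(a,b)=\kappa^{-2}(u-\Xi)(a^{[\kappa]},\kappa b^{[\kappa]}).$$
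Then (3.2), followed by the Proposition, gives
$$\partial_{a_N}\tilde w_\kappa\le\sum_j\bar W_{Nj}b_j+\sum_{i<N}\frac{\big(\sum_j\sqrt{\bar W_{ij}\bar W_{Nj}}\big)^2-1}{a_N-a_i}\le\partial_{a_N}u .$$

The function $u-\tilde w_\kappa$ is smooth and symmetric. By continuity, $\partial_{a_i}(u-\tilde w_\kappa)\ge0$ at every real $(a,b)$ with $a_i=\max_ka_k$. So $u-\tilde w_\kappa$ is nondecreasing along the path $\theta\mapsto(\min(a_i,\theta))_i$.

By Lemma 2, $|\tilde w_\kappa-w_\kappa|\le C_0N/\kappa$. Thus $u-\tilde w_\kappa\to D$, and $D$ is nondecreasing along the same path. The symmetry $(a,b)\to(-a,-b)$ handles truncation from below. This proves (c), and with it $D\ge0$.

For (a), it is clear that $D=0$ if $A$ or $B$ is scalar. Suppose that neither is. Truncate the spectrum of $A$ to $[a_{\max}-\theta,a_{\max}]$, with $\theta>0$ small. Up to a scalar, which does not affect $D$, the result is $\theta A_0$ for a fixed traceless $A_0\ne0$. Let $B_0\neq 0$ be the traceless part of $B$.

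By [5], $F$ is analytic at small real coupling, and its Taylor coefficients are the limits of those at finite size. Under Haar measure, ${\rm Tr}\,A_0UB_0U^\dagger$ has mean zero and variance ${\rm Tr}A_0^2\,{\rm Tr}B_0^2/(N^2-1)$. Therefore, by (c),
$$D\ \ge\ \frac{\theta^2}2\Big(\frac1{N^2-1}-\frac1{N^2}\Big){\rm Tr}A_0^2\,{\rm Tr}B_0^2+O(\theta^3),$$
which is positive for small $\theta$.

### 5.2. Heat equation and the upper bound

Fix $B$ and $\kappa\ge2$. Regard $u$ and $w_\kappa$ as functions of the Hermitian matrix $A$, with the metric ${\rm Tr}(dA)^2$. We first show that
$$\nabla^2w_\kappa+|\nabla w_\kappa|^2\le{\rm Tr}B^2.\tag{5.1}$$

Let $\mathcal U(Z)$ be the function $u$ in size $\kappa N$, with second argument $\kappa b^{[\kappa]}$. Then $w_\kappa(A)=\kappa^{-2}\mathcal U(A\otimes1)$. Differentiation under the integral gives
$$\nabla^2\mathcal U+|\nabla\mathcal U|^2=\kappa^3\,{\rm Tr}B^2 .$$
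The map $A\mapsto A\otimes1$ multiplies squared lengths by $\kappa$. So $|\nabla w_\kappa|^2\le\kappa^{-3}|\nabla\mathcal U|^2$, and $\nabla^2w_\kappa=\mathcal T/\kappa$, where $\mathcal T$ is the trace of the Hessian of $\mathcal U$ on the subspace of matrices $X\otimes1$. It remains to see that $\nabla^2\mathcal U\ge\kappa^2\mathcal T$.

We may take $A$ diagonal with distinct entries. Let subscripts denote derivatives in the eigenvalues $z_\mu$ of $Z=A\otimes1$. The Hessian of $\mathcal U$ in the direction $X$ is
$$\sum_{\mu,\nu}\mathcal U_{\mu\nu}X_{\mu\mu}X_{\nu\nu}+\sum_{\mu\ne\nu}\frac{\mathcal U_\mu-\mathcal U_\nu}{z_\mu-z_\nu}|X_{\mu\nu}|^2,$$
where the quotient means $\mathcal U_{\mu\mu}-\mathcal U_{\mu\nu}$ if $z_\mu=z_\nu$.

Each off-diagonal $\kappa\times\kappa$ block contributes equally to $\nabla^2\mathcal U$ and to $\kappa^2\mathcal T$. A diagonal block, containing the indices $\mu\ne\nu$, contributes respectively
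$$\kappa^2\mathcal U_{\mu\mu}-\kappa(\kappa-1)\mathcal U_{\mu\nu}\qquad\text{and}\qquad\kappa^2\mathcal U_{\mu\mu}+\kappa^2(\kappa-1)\mathcal U_{\mu\nu}.$$
Since $\mathcal U_{\mu\nu}\le0$ by Lemma 1, (5.1) follows.

Let $H_t$ be Brownian motion on Hermitian matrices, and put $D_\kappa=u-w_\kappa$. By (5.1), $\exp\big(w_\kappa(A+H_t)-\frac t2{\rm Tr}B^2\big)$ is a positive supermartingale. Write $e^{w_\kappa}=Je^{-D_\kappa}$, insert the integral defining $J$, and shift the Gaussian variable. This gives
$$J(a,b)\,e^{-D_\kappa(A)}\ge\int DU\,e^{{\rm Tr}AUBU^\dagger}\ \mathbb E\,e^{-D_\kappa(A+tUBU^\dagger+H_t)}.\tag{5.2}$$

We now let $t\to\infty$. Order the $b_i$ increasingly. Almost surely, the ordered eigenvalues $a'$ of $A+tUBU^\dagger+H_t$ satisfy $a'/t\to b$. For large $t$, the function ${\rm Tr}({\rm diag}(a')X)$ on the orbit of $B$ then has a unique nondegenerate maximum, at $X=B$. Laplace's method gives
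$$J(a',b)\sim\frac{G_N}{\prod_jG_{n_j}}\ \frac{\exp\sum_ia'_ib_i}{\prod_{b_i<b_k}(a'_k-a'_i)(b_k-b_i)}.\tag{5.3}$$
Here we used the volume $\pi^{e}\prod_jG_{n_j}/G_N$ of $U(N)/\prod_jU(n_j)$, where $e$ is its complex dimension.

Apply (5.3) also in size $\kappa N$, and use (1.3). The dependence on $a'$ and $b$ cancels, and
$$D_\kappa(a',b)\longrightarrow\Lambda(\mathbf n)-\kappa^{-2}\Lambda(\kappa\mathbf n).$$
Fatou's lemma in (5.2) now yields
$$D_\kappa(A)\le\Lambda(\mathbf n)-\kappa^{-2}\Lambda(\kappa\mathbf n).$$
As $\Lambda(\kappa\mathbf n)=O(\log\kappa)$, the limit $\kappa\to\infty$ gives the upper bound in (2.1).

For (b), take $a'=tb$ with $t>0$. Apply Fischer's inequality to (1.1), and let the entries in each block coalesce. This shows that, in every size, the right side of (5.3) is an upper bound for the left side. Use that bound for $w_\kappa(tb,b)$ and let $\kappa\to\infty$. Then let $t\to\infty$, using (5.3) for $u(tb,b)$. We obtain $\liminf_{t\to\infty}D(tb,b)\ge\Lambda(\mathbf n)$. This completes the proof of the Theorem. ∎

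## 6. Summary of results, table

For Hermitian matrices and real coupling, $N^2F$ is a lower bound for $\log I$ at every $N$. The supremum over $A$ of the error is $\Lambda(\mathbf n)$, whose first values are:

| $\mathbf n$ | $(1,1)$ | $(2,1)$ | $(1^3)$ | $(3,1)$ | $(2,2)$ | $(2,1,1)$ | $(1^4)$ |
|---|---|---|---|---|---|---|---|
| $\Lambda$ | 0.1137 | 0.1357 | 0.2494 | 0.1452 | 0.1671 | 0.2808 | 0.3946 |

If $B$ has simple spectrum, then
$$\Lambda=\log G_N-\frac{N^2}2\log N+\frac34N(N-1)\sim\Big(\frac12\log2\pi-\frac34\Big)N .$$
If $B$ has a fixed number $d$ of distinct eigenvalues, with multiplicities proportional to $N$, then $\Lambda=\frac{d-1}{12}\log N+O(1)$.

Statement (c) shows that $D$ is nondecreasing in each of the two outermost gaps of either spectrum. We expect the same for every gap, which would make $D$ monotone in $1/|s|$. We have not proved this: for an inner gap, the additional mass that $\mathcal E_0$ may carry at $t=0$ enters the comparison of sec. 4.3.
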